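\documentclass[letterpaper,twocolumn,10pt,conference]{ieeeconf}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{lem}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newcommand{\one}{\mathbf{1}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\begin{document}
\title{How Much Coupling Does Universal Iterative Decoding of Erasure Correlated Sources Need?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the transmission of two erasure correlated sources over erasure channels that are unknown to the encoders. Yedla, Pfister and Narayanan found that iteratively decoded LT codes cannot reach both the extremal symmetric point and the corner points of the capacity region. We extend this obstruction to arbitrary binary linear codes, either rateless or of rate below one, and determine its order. Our assumption is that the two codes are joined by a uniformly random interleaver within each of $L$ equal sections, as in the usual uncoupled and spatially coupled ensembles. For fixed correlation and rate, the smallest possible gap to universality under iterative decoding is then $\Theta(1/L)$. The lower bound holds even if each of the two codes is decoded optimally, and the upper bound is attained by peeling. For $L=1$ and fountain codes, or block codes of small enough rate, we show that one ensemble can achieve a given subset of the dominant face if and only if the subset has at most two points.
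\end{abstract}

\section{Introduction}
Two correlated sources of length $k$ are encoded separately at rate $R$ and sent to one receiver over independent channels of capacities $C_1$ and $C_2$. With $c_i=C_i/R$, the Slepian-Wolf conditions \cite{SW} read
\begin{equation}\label{eq:sw}
\begin{split}
c_1&\ge H(U^{(1)}|U^{(2)}),\quad c_2\ge H(U^{(2)}|U^{(1)}),\\
c_1+c_2&\ge H(U^{(1)},U^{(2)}).
\end{split}
\end{equation}
They define the capacity region. A scheme is \emph{universal} if one pair of encoders works throughout this region. On erasure channels, random linear codes with maximum likelihood (ML) decoding are universal. Our concern is what universality costs when the decoder is iterative.

Yedla, Pfister and Narayanan \cite{YPN09} posed this question for erasure correlated sources. They designed an LT ensemble that achieves the extremal symmetric point, and concluded that LT codes cannot achieve a corner point as well. Their argument treats the degree distribution designed for the symmetric point and locates the obstructing fixed point approximately. It leaves open whether some other family of codes does better.

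Later positive results align the two codes along a chain. Staggered block codes achieve both corners and the symmetric point, with a rate loss inversely proportional to the number of blocks \cite{YPN13}. Spatially coupled LDPC codes \cite{KRU} were found numerically to be nearly universal in \cite{YPN11}, and threshold saturation for this problem was proved in \cite{YJNP}. That proof needs a coupling width $w$ that grows as the gap shrinks, and a chain of length $L$ loses rate of order $w/L$. It is remarked in \cite{YPN11} that coupling each code is not enough if the two codes are joined at random. Relatedly, good single-user codes have step-like EXIT functions, which suit iterative receivers poorly \cite{PSS}. We know of no earlier converse that covers all linear codes, or that bounds the length of chain required.

This paper gives such a converse, and a construction of matching order. The converse rests on a fact from mechanism design, due to Dughmi, Roughgarden and Yan \cite{DRY}: the expected rank of a Poisson sample from a matroid is concave in the intensities. It implies that a code which is good at both corners finishes decoding too early at the points between them, and therefore wastes side information. We measure this waste with the EXIT area property \cite{AKtB} and a potential function in the style of \cite{YJNP}. The results are listed in Section~\ref{sec:summary}, after the model.

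\section{System Model for Erasure Correlation}
Fix $0<p<1$ and put $q=1-p$. Let $Z_1,\dots,Z_k$ be i.i.d.\ Bernoulli-$p$ variables, known to the decoder only. The uniform bits $U^{(1)}_j$ and $U^{(2)}_j$ are equal if $Z_j=1$ and independent otherwise, and different positions are independent. Then (\ref{eq:sw}) becomes $c_1,c_2\ge q$ and $c_1+c_2\ge1+q$. The \emph{dominant face} is
\[
\mathcal D=\{(c,1+q-c):q\le c\le1\}.
\]
Its ends are the corner points and its midpoint is the extremal symmetric point.

\subsection{Linear codes}
A code symbol is a linear form over $\mathbb F_2$ in the $k$ inputs of an encoder. We allow two kinds of codes.
\begin{itemize}
\item A \emph{block code} of rate $0<R<1$ is a list of $\lfloor k/R\rfloor$ forms. Each is erased independently with probability $\epsilon=1-Rc$.
\item A \emph{fountain code} is a distribution on forms. The receiver gets a Poisson number, with mean $ck$, of independent samples. In this case we set $R=0$.
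\end{itemize}
We always take $Rc<1$. Define
\[
\tau(c)=-\tfrac1R\ln(1-Rc),\qquad \tau(c)=c\ \text{ if }R=0.
\]
For both kinds, the forms are missed independently, each with probability $e^{-\gamma\tau(c)}$ for its own constant $\gamma\ge0$.

\subsection{Ensembles with $L$ sections}
Divide the positions into $L$ sections of size $m=k/L$, where $L$ is fixed as $k\to\infty$. An \emph{ensemble with $L$ sections} specifies, for infinitely many $k$, a random pair of codes whose law is unchanged when the inputs of the second code are permuted within sections. The two codes need not be sparse, independent or identically distributed. Their design may change with $k$, which accounts for sequences of degree distributions.

The LT and LDPC ensembles of \cite{YPN09} have $L=1$. So does any pair of codes joined by a uniformly random interleaver. The randomized coupled ensemble of \cite{YPN11} has one section for each spatial position.

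\subsection{Decoders}
The \emph{ML decoder} recovers every source bit that is determined by the received symbols and the correlation constraints together. The \emph{iterative decoder} repeats two operations until neither makes progress.
\begin{enumerate}
\item Recover an input of code $i$ that is a linear combination of received symbols and recovered inputs of code $i$.
\item If $Z_j=1$ and one of $U^{(1)}_j,U^{(2)}_j$ is recovered, recover the other.
\end{enumerate}
Take any Tanner graphs for the two codes, possibly with hidden nodes or redundant checks, and join them by the correlation checks. Peeling (belief propagation) on this graph recovers only bits that the iterative decoder recovers. Our converses therefore apply to it, for every schedule and any number of iterations.

\subsection{Achievable points}
An ensemble \emph{achieves} $\bc=(c_1,c_2)$ under a decoder if, for all small $\eta>0$, the expected fraction of unrecovered source bits at $\bc+(\eta,\eta)$ tends to zero. It is \emph{$\delta$-universal}, where $\delta\ge0$ and $R(1+\delta)<1$, if it achieves every point of $\mathcal D+(\delta,\delta)$ under iterative decoding.

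A block ensemble formed by drawing independent symbols from a fountain ensemble achieves the same points as that fountain ensemble, because the number of received symbols concentrates. Hence the results for $R=0$ cover LT and Raptor codes at every rate below one.

\section{Outline of the paper and summary of results}\label{sec:summary}
All statements refer to the ensembles just defined, with $0<p<1$ and $0\le R<1$.
\begin{itemize}
\item Section~\ref{sec:corner} shows that an ensemble which achieves both corners, even under ML decoding, achieves no other point of $\mathcal D$ under iterative decoding. Moreover, a $\delta$-universal ensemble with $L$ sections has
\[
\delta\ge\frac{pq^5(1-R)^3}{192\,L}.
\]
\item Section~\ref{sec:face} constructs a $\delta$-universal ensemble with $L$ sections and $\delta=2/(qL)$, whenever $R(1+\delta)<1$. It is decoded by peeling.
\item Sections~\ref{sec:three} and~\ref{sec:two} treat $L=1$. Any two points of $\mathcal D$ can be achieved together under iterative decoding. No three can, for fountain codes or for rates satisfying (\ref{eq:rate}).
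\end{itemize}

\section{Analysis of Linear Code Ensembles}\label{sec:analysis}
Each converse below starts from three achieved points. By a diagonal argument, there are $\eta_k\to0$ such that decoding succeeds at these points shifted by $(\eta_k,\eta_k)$. For each $k$, fix a pair of codes for which the sum of the three unrecovered fractions, averaged over a uniform interleaver in each section, is at most its ensemble average. We work with these fixed codes and the random interleaver. The shifts change the entropies below by $o(1)$, and we omit them from the notation.

\subsection{Entropy and EXIT functions}
For vectors in $\mathbb R^L$ we write $\langle\bu,\bv\rangle=\frac1L\sum_\ell u_\ell v_\ell$. Inequalities, products and scalar functions of vectors are taken coordinatewise.

Suppose that, besides the symbols received from code $i$ at parameter $c$, each input in section $\ell$ is revealed independently with probability $1-t_\ell$. Let
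\[
F_i(\bt,c)=1-\tfrac1k\,\mathbb E[\text{rank of the observations}]
\]
be the remaining entropy per input, and let $h^{(i)}_\ell=L\,\partial F_i/\partial t_\ell$. Then $h^{(i)}_\ell$ is the probability that a random input of section $\ell$ is not determined by the other observations. So $\bh^{(i)}$ takes values in $[0,1]^L$ and is nondecreasing in $\bt$. A symbol adds at most one to the rank, so $F_i$ is nonincreasing and $1$-Lipschitz in $c$, and
\begin{equation}\label{eq:count}
F_i(\one,c)\ge1-c.
\end{equation}

The next lemma is \cite[Claims 4.5 and 4.6]{DRY} in our notation. We include its short proof.

\begin{lem}\label{lem:convex}
$F_i$ is jointly convex in the variables $(\ln t_1,\dots,\ln t_L,\tau(c))$.
\end{lem}
\begin{proof}
Let $S$ omit each member $j$ of a finite list of forms independently with probability $e^{-x_j}$. For any set function $\phi$ we have $\partial_{x_j}\mathbb E\phi(S)=\mathbb E[\phi(S+j)-\phi(S)]$. If $r$ denotes rank, the Hessian of $-\mathbb Er(S)$ is therefore the mean of the matrix with entries
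\[
r(S+j)+r(S+j')-r(S)-r(S+j+j').
\]
An entry is $1$ if $j$ and $j'$ are equal and nonzero modulo the span of $S$, and is $0$ otherwise. This matrix is a direct sum of all-one blocks and a zero block, so it is positive semidefinite. In our setting each $x_j$ is $-\ln t_\ell$ or $\gamma\tau(c)$.
\end{proof}

\begin{lem}\label{lem:ml}
If either decoder succeeds at $\bc$, then $F_i(q\one,c_i)=o(1)$ for $i=1,2$, and
\[
F_1(\one,c_1)+F_2(\one,c_2)\le p+o(1).
\]
\end{lem}
\begin{proof}
Let $V_i$ be the common kernel of the forms received from code $i$. Let $V\subseteq V_1\times V_2$ consist of the pairs that agree wherever $Z_j=1$. Its dimension is at most the number of unrecovered bits, so $\mathbb E\dim V=o(k)$. The elements $(x,0)$ of $V$ form a subspace of expected dimension $kF_1(q\one,c_1)$, and likewise for code 2. Finally, $\dim V\ge\dim V_1+\dim V_2-\sum_jZ_j$.
\end{proof}

\subsection{Density Evolution Equations}
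Fix $\bc$ and $0<\eta<q/2$, and put $\bs(\bv)=(q-\eta)\one+p\bv$. With slightly improved side information, the fixed points of density evolution satisfy
\begin{equation}\label{eq:de}
\bu=\bh^{(1)}(\bs(\bv)),\qquad \bv=\bh^{(2)}(\bs(\bu)),
\end{equation}
where $\bh^{(i)}$ is evaluated at $c_i$. Our codes need not be locally tree-like, and the number of iterations is unbounded. The link between (\ref{eq:de}) and the decoder thus requires a proof.

\begin{lem}\label{lem:de}
Suppose that iterative decoding succeeds at $\bc$. For all large $k$, every solution of (\ref{eq:de}) has $\bu,\bv\le\eta\one$.
\end{lem}
\begin{proof}
See Appendix~\ref{app:de}.
\end{proof}

Interpolating the iterates, as in \cite[Lemma 1]{YJNP}, gives the form that we use.

\begin{lem}\label{lem:path}
Suppose that iterative decoding succeeds at $\bc$. For all large $k$ there is a continuous, piecewise smooth, nonincreasing path $(\bu,\bv)$ from $(\one,\one)$ to a point with $\bu,\bv\le2\eta\one$, along which
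\begin{equation}\label{eq:path}
\bu\ge\bh^{(1)}(\bs(\bv)),\qquad \bv\ge\bh^{(2)}(\bs(\bu)).
\end{equation}
The second relation is an equality unless $\bu=\one$.
\end{lem}
\begin{proof}
The map $\Psi=\bh^{(1)}\circ\bs\circ\bh^{(2)}\circ\bs$ is polynomial and monotone. Its iterates $\bu^j$ from $\bu^0=\one$ decrease to a fixed point, to which Lemma~\ref{lem:de} applies. First keep $\bu=\one$ and lower $\bv$ linearly to $\bh^{(2)}(\bs(\one))$. Then move $\bu$ linearly through enough iterates, keeping $\bv=\bh^{(2)}(\bs(\bu))$. Between $\bu^j$ and $\bu^{j+1}$ we have $\Psi(\bu)\le\bu^{j+1}\le\bu$.
\end{proof}

\subsection{The corners and the extremal symmetric point}\label{sec:corner}
For $q<a<1$, let $\beta(a)$ be the maximum over $0\le\mu\le1$ of
\begin{equation}\label{eq:beta}
\min\bigl\{\mu q\ln(a/q),\ a-q-\mu(a-1-\ln a)\bigr\}.
\end{equation}
Taking $\mu$ small shows that $\beta(a)>0$.

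\begin{theorem}\label{thm:gap}
Let $\delta\ge0$ and $R(1+\delta)<1$. Suppose that an ensemble with $L$ sections achieves $(1+\delta,q+\delta)$ and $(q+\delta,1+\delta)$ under ML decoding, and achieves a point $\bc\in(q+\delta,1+\delta)^2$ under iterative decoding. Put
\[
\theta_i=\frac{\tau(c_i)-\tau(q+\delta)}{\tau(1+\delta)-\tau(q+\delta)},\qquad a_i=q^{1-\theta_i}.
\]
Then
\begin{equation}\label{eq:gap}
c_1+c_2-(1+q)+(\theta_1+\theta_2)\delta\ge\frac{(a_1-q)\beta(a_2)}{pL}.
\end{equation}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:gap}.
\end{proof}

At $\delta=0$, the left side of (\ref{eq:gap}) vanishes on $\mathcal D$ and the right side is positive. So the two corners exclude every other point of the dominant face. If the codes are drawn independently from a common ensemble, as in \cite{YPN09}, then achieving one corner means achieving both. The non-universality theorem of \cite{YPN09} is thus a special case, and it holds for every degree distribution.

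\begin{cor}\label{cor:lower}
A $\delta$-universal ensemble with $L$ sections has $\delta\ge pq^5(1-R)^3/(192L)$.
\end{cor}
\begin{proof}
We may assume $\delta\le(1-R)/2$. Take $c_1=c_2=(1+q)/2+\delta$, drop the subscripts, and put $z=(a-q)/p$. Since $\tau$ is convex, $\theta\le1/2$, and (\ref{eq:gap}) gives
\begin{equation}\label{eq:three}
3\delta\ge z\beta(a)/L.
\end{equation}
On $[0,1+\delta]$ we have $1\le\tau'\le2/(1-R)$, so $\theta\ge(1-R)/4$. Also $z\ge q\theta\ln(1/q)/p\ge q\theta$. In (\ref{eq:beta}) choose $\mu=qz$. The bounds $\ln(a/q)\ge a-q$ and $a-1-\ln a\le(1-a)^2/a\le p^2/q$ give $\beta(a)\ge pq^2z^2$. Hence $3\delta\ge pq^5\theta^3/L$.
\end{proof}

Only the corners and the symmetric point were used, so the rate loss of the staggered codes of \cite{YPN13} has the optimal order. For given parameters, (\ref{eq:three}) yields a much better constant. Take $p=R=1/2$, as simulated in \cite{YPN09}. If $\delta\le0.02$, then $\theta\ge0.44$ and $a\ge0.678$, and $\mu=0.82$ gives $\beta(a)\ge0.123$. Therefore $\delta\ge0.014/L$.

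\subsection{Three arbitrary points}\label{sec:three}
With one section and a low rate, the corners play no special role.

\begin{theorem}\label{thm:three}
Let $L=1$ and suppose that
\begin{equation}\label{eq:rate}
\frac{R}{1-R}<\frac{9pq}{16\,(1-q^{3/2})^2}.
\end{equation}
Then no ensemble achieves three distinct points of $\mathcal D$ under iterative decoding.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:three}.
\end{proof}

Condition (\ref{eq:rate}) always holds for fountain codes. For $p=1/2$ it holds for all $R\le1/4$. In these cases an ensemble with one section cannot cover any segment of the dominant face, however short.

\section{Design of Matching Ensembles}
\subsection{A component code}
Both constructions use an LT code whose inputs play the same role as its output symbols. This device comes from systematic Raptor codes \cite{Sho}.

\begin{lem}\label{lem:comp}
There is a random fountain code with $K$ inputs that has the following property. Suppose that all but $K'$ inputs are known, the known set being independent of the code and its symbols, and that $K'+K^{0.9}$ symbols are received. Then peeling recovers all inputs with probability $1-o(1)$, uniformly in $K'$. The graph has $O(K\log K)$ edges on average.
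\end{lem}
\begin{proof}
Luby \cite{Luby} gives a distribution of forms, of mean degree $O(\log K)$, such that peeling recovers $K$ bits from $K+O(\sqrt K\log^2K)$ independent symbols with probability $1-o(1)$. Draw such forms $g_1,\dots,g_K$. With high probability their rank is at least $K-K^{2/3}$; otherwise declare a failure. Let $J$ index a maximal independent subfamily. Map the input $x$ linearly to a word $y$ with $g_j(y)=x_j$ for $j\in J$. Let $e$ list the bits $x_j+g_j(y)$ for $j\notin J$, padded to length $\lceil K^{2/3}\rceil$. Each output is an LT symbol of $e$ with probability $K^{-1/6}$, and an LT symbol of $y$ otherwise.

With high probability, between $K^{0.7}$ and $3K^{5/6}$ of the received symbols belong to $e$, and they recover $e$. Each known input $x_j$ then supplies $g_j(y)$. In all, the decoder has at least $K+K^{0.9}-3K^{5/6}$ independently drawn LT symbols of $y$. It recovers $y$, and then $x$.
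\end{proof}

We always feed inputs to this \emph{component code} in a uniformly random order. Block versions of the ensembles below are obtained by drawing $\lfloor k/R\rfloor$ independent symbols.

\subsection{The whole dominant face}\label{sec:face}
A decoding wave can get stuck between the positions of a chain. This causes the wiggles seen in \cite{KRU,YPN11}, and the usual remedy is a wide coupling window. We instead use one fixed band-limited window. The overlap of the two codes is then exactly invariant under real translations, and rate is lost only near the ends of the chain.

\begin{theorem}\label{thm:upper}
Let $L\ge1$ and $\delta=2/(qL)$, and suppose that $R(1+\delta)<1$. There is a $\delta$-universal ensemble with $L$ sections. At each point of $\mathcal D+(\delta,\delta)$, peeling recovers both sources with probability $1-o(1)$, on a graph with $O(k\log k)$ edges on average.
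\end{theorem}
\begin{proof}
See Appendix~\ref{app:upper}.
\end{proof}

Together with Corollary~\ref{cor:lower}, this shows that $\Theta(1/\delta)$ sections are necessary and sufficient for $\delta$-universality as $\delta\to0$, for fixed $p$ and $R$.

\subsection{Two arbitrary points}\label{sec:two}
The second construction applies source splitting \cite{RiU} at both encoders.

\begin{theorem}\label{thm:two}
For every $0\le R<1$ and any two points of $\mathcal D$, some ensemble with $L=1$ achieves both under peeling.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:two}.
\end{proof}

Hence, for $L=1$ and under (\ref{eq:rate}), a subset of $\mathcal D$ can be achieved by one ensemble under iterative decoding exactly when it has at most two points. In particular, the symmetric point and a single corner are compatible if the two encoders use different designs.

\section{Conclusions and Future Work}
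The failure of universality found for LT codes in \cite{YPN09} is shared by all linear fountain codes, and all linear block codes of rate below one, that are joined by a random interleaver. Confining the interleaver to $L$ equal sections allows a gap of order $1/L$, and no smaller order is possible. The following questions remain open.
\begin{itemize}
\item What is the best constant in the $1/L$ law? Our two bounds differ in their dependence on $p$ and $R$.
\item Does Theorem~\ref{thm:three} hold for all $R<1$?
\item Is there a similar converse for other channels and correlation models? Our proof of Lemma~\ref{lem:convex} uses the erasure structure.
\end{itemize}

\appendices
\section{Proof of Lemma \ref{lem:de}}\label{app:de}
Fix a solution $(\bu,\bv)$ of (\ref{eq:de}) for each $k$, and put $\zeta=\eta/3$. Call the source positions \emph{sites}. Since the $Z_j$ are i.i.d., we may assume that in each section the inputs of the two codes are attached to the sites by two independent uniform bijections. We generate these bijections while decoding.

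\emph{The exploration.} Give every site two labels $\alpha^{(1)},\alpha^{(2)}$ and every input a label $\xi$, all independent and uniform on $[0,1]$. An input is \emph{free} until it is attached. A site is free on side $i$ until an input of code $i$ is attached to it. Let $n_{i\ell}$ count the free inputs of code $i$ in section $\ell$. We keep thresholds $A_{i\ell}$ and $T_{i\ell}$, initially $1$, and write $i'=3-i$. One step is as follows.
\begin{enumerate}
\item By a fixed rule, choose a free input, say of code $i$ in section $\ell$, that is determined by the received symbols and attached inputs of code $i$.
\item Attach it to the site of section $\ell$ that has the largest $\alpha^{(i)}$ among those free on side $i$. Set $A_{i\ell}$ to this label.
\item If this site has $Z=1$, also attach to it the free input of code $i'$ in section $\ell$ with the largest $\xi$. Set $T_{i'\ell}$ to this label, and call that input \emph{imported}.
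\end{enumerate}
Between steps, a site with $Z=1$ is free on both sides or on neither, so the step is well defined. The process stops after at most $2k$ steps.

The history consists of $Z$, the received forms, and the attachments and thresholds so far. Given the location and value of the maximum of independent uniform variables, the others are independent and uniform below it. By induction, given the history, the labels $\alpha^{(i)}$ of the sites free on side $i$ are uniform on $[0,A_{i\ell}]$, the labels of the free inputs are uniform on $[0,T_{i\ell}]$, and all these are independent. In particular, each attachment picks a uniformly random free partner. Completing the bijections at random at the end therefore gives them the correct joint law with $Z$ and the channels. When the process stops, the attached inputs are exactly those that the iterative decoder recovers.

\emph{Two invariants.} With probability $1-o(1)$, after every step,
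\begin{align}
n_{i\ell}/m&=A_{i\ell}(q+pA_{i'\ell})+O(m^{-1/3}),\label{eq:inv1}\\
n_{i\ell}/m&=A_{i\ell}T_{i\ell}+O(m^{-1/3}).\label{eq:inv2}
\end{align}
Indeed, a site is free on side $i$ exactly when $\alpha^{(i)}<A_{i\ell}$ and either $Z=0$ or $\alpha^{(i')}<A_{i'\ell}$. Hoeffding's inequality, applied to all thresholds on a grid of mesh $1/m$, gives (\ref{eq:inv1}). Next, whenever $n_{i\ell}$ drops from $n$ to $n-1$, exactly one of $A_{i\ell},T_{i\ell}$ changes. It is multiplied by a factor which, given the past, is distributed as the maximum of $n$ uniform variables. The successive values of $A_{i\ell}T_{i\ell}$ can thus be extended to a sequence distributed as the decreasing order statistics of $m$ uniform variables. This gives (\ref{eq:inv2}).

If $n_{i\ell}\ge m^{5/6}$, then $A_{i\ell}\ge m^{-1/6}/2$ by (\ref{eq:inv2}), and so
\begin{equation}\label{eq:T}
T_{i\ell}=q+pA_{i'\ell}+O(m^{-1/6}).
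\end{equation}

\emph{Two more estimates.} Put $\br=\bs(\bv)+\zeta\one$. Let $N(\bt)$ be $k$ minus the rank of the symbols received from code 1 together with its inputs that have $\xi\ge t_\ell$, where $\ell$ is the section of the input. Then $\mathbb EN(\bt)=kF_1(\bt,c_1)$. This variable is a function of independent indicators of total variance $O(k)$, each of which changes it by at most one. By the Efron-Stein inequality its variance is $O(k)$. Since $\bh^{(1)}$ is monotone and $\bh^{(1)}(\br-\zeta\one)=\bu$, with high probability
\begin{equation}\label{eq:drop}
N(\br)-N(\br-\zeta\mathbf e_\ell)\ge m\zeta u_\ell-o(m)
\end{equation}
for every $\ell$, where $\mathbf e_\ell$ is the $\ell$th unit vector.

Let $W_\ell$ count the free inputs of code 1 in section $\ell$ with label in $[r_\ell-\zeta,r_\ell)$. Given the history it is binomial. By Hoeffding's inequality and a union bound, with high probability it is within $m^{2/3}$ of its conditional mean after every step. Assume all these events, and their analogues for code 2.

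\emph{The decoder cannot pass the fixed point.} Consider a state in which $A_{2\ell}\ge v_\ell-\zeta$ for all $\ell$. Thresholds only decrease, so this also held earlier. Recall that $r_\ell=q+pv_\ell-2\zeta$. By (\ref{eq:T}), we had $T_{1\ell}\ge r_\ell$ at all times so far at which $n_{1\ell}\ge m^{5/6}$. Hence all but $o(m)$ of the imported inputs of code 1 have $\xi\ge r_\ell$.

Every attached input of code 1 lies in the span of its received symbols and imported inputs. Adding all attached inputs to the observations that define $N(\br)$ therefore raises the rank by $o(m)$. It follows that the left side of (\ref{eq:drop}) is at most $W_\ell+o(m)$. If $n_{1\ell}\ge m^{5/6}$, then $T_{1\ell}\ge r_\ell\ge q/2$, and (\ref{eq:inv2}) gives
\[
W_\ell=n_{1\ell}\zeta/T_{1\ell}+o(m)=m\zeta A_{1\ell}+o(m).
\]
Otherwise $W_\ell=o(m)$. In both cases (\ref{eq:drop}) yields $A_{1\ell}\ge u_\ell-o(1)$, uniformly over the steps.

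For large $k$, the bounds $A_{2\ell}\ge v_\ell-\zeta$ for all $\ell$ thus imply the bounds $A_{1\ell}\ge u_\ell-\zeta$ for all $\ell$. The reverse implication holds by symmetry. Both families hold at the start, and each step leaves the thresholds $A_{i\ell}$ of one side unchanged. So both families hold at the end.

By (\ref{eq:inv1}), at least $mq(u_\ell-\zeta)-o(m)$ inputs of code 1 then remain unrecovered with high probability. As decoding succeeds, $u_\ell\le\zeta+o(1)\le\eta$. The same holds for $v_\ell$.

\section{Proof of Theorem \ref{thm:gap}}\label{app:gap}
Apply Lemma~\ref{lem:ml} and (\ref{eq:count}) at the two shifted corners. For $i=1,2$ we obtain
\[
F_i(q\one,q+\delta)=o(1),\quad F_i(\one,1+\delta)\le\delta+o(1).
\]
Lemma~\ref{lem:convex}, with weights $1-\theta_i$ and $\theta_i$, gives
\begin{equation}\label{eq:early}
F_i(a_i\one,c_i)\le\theta_i\delta+o(1).
\end{equation}
From now on we omit the arguments $c_i$. Put $z=(a_1-q)/p\in(0,1)$ and $a=a_2$. Take $0<\eta<\min\{q/2,z/2,1-a\}$, and define
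\[
\Phi(\bu,\bv)=F_1(\bs(\bv))+F_2(\bs(\bu))-p\langle\bu,\bv\rangle.
\]
Along the path of Lemma~\ref{lem:path},
\[
d\Phi=p\langle\bh^{(1)}-\bu,d\bv\rangle+p\langle\bh^{(2)}-\bv,d\bu\rangle\ge0.
\]
By (\ref{eq:count}), at every point of the path
\begin{equation}\label{eq:low}
\Phi\ge\Phi(\one,\one)\ge1+q-c_1-c_2-2\eta.
\end{equation}

Choose a point of the path with $\max_\ell v_\ell=z$, and put $\bt=\bs(\bu)$. There $\bs(\bv)\le a_1\one$, so $F_1(\bs(\bv))\le F_1(a_1\one)$. We bound $F_2(\bt)$ in two ways:
\begin{align}
F_2(\bt)&\le F_2(a\one)+\langle\bv,(\bt-a\one)^+\rangle,\label{eq:b1}\\
F_2(\bt)&\le F_2(a\one)+\langle\bv,\bt\ln(\bt/a)\rangle.\label{eq:b2}
\end{align}
For (\ref{eq:b1}), integrate the gradient along the segment from $\min(\bt,a\one)$ to $\bt$, on which $\bh^{(2)}\le\bh^{(2)}(\bt)\le\bv$. If $\bv=\bh^{(2)}(\bt)$, then (\ref{eq:b2}) is the tangent inequality at $\ln\bt$ for the convex function of Lemma~\ref{lem:convex}. Otherwise $\bu=\one$, so $\bt\ge a\one$, and we may replace $\bh^{(2)}(\bt)$ by the larger vector $\bv$ in that inequality.

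Let $\mu$ maximize (\ref{eq:beta}). Average (\ref{eq:b1}) and (\ref{eq:b2}) with weights $1-\mu$ and $\mu$. Using $p\bu\ge\bt-q\one$ and (\ref{eq:early}), we get
\[
\Phi\le(\theta_1+\theta_2)\delta+\langle\bv,\psi(\bt)\rangle+o(1),
\]
where
\[
\psi(t)=(1-\mu)(t-a)^++\mu t\ln(t/a)-(t-q).
\]
The function $\psi$ is convex, and $-\psi(q)$ and $-\psi(1)$ are the two terms in (\ref{eq:beta}). So $\psi\le-\beta(a)$ on $[q,1]$, and $\psi\le-\beta(a)+O(\eta)$ on $[q-\eta,1]$. Since $\langle\bv,\one\rangle\ge z/L$,
\[
\Phi\le(\theta_1+\theta_2)\delta-z\beta(a)/L+O(\eta)+o(1).
\]
Compare this with (\ref{eq:low}), and let $k\to\infty$ and then $\eta\to0$.

\section{Proof of Theorem \ref{thm:three}}\label{app:three}
Suppose that three points of $\mathcal D$ are achieved. The functions $F_i$ are uniformly Lipschitz, so along a subsequence they converge uniformly on $[0,1]^2$ to functions $f_i(t,c)$. These inherit Lemma~\ref{lem:convex} and the Lipschitz bound. For $(x,y)\in[q,1]^2$ put
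\[
\phi_{\bc}(x,y)=f_1(x,c_1)+f_2(y,c_2)-\frac{(x-q)(y-q)}{p}.
\]
We first establish a version of the EXIT matching condition \cite{AKtB}.

\begin{lem}\label{lem:match}
For each of the three points $\bc$, we have $\phi_{\bc}\ge0$ on $[q,1]^2$. Moreover, $\phi_{\bc}=0$ on a continuous nondecreasing curve $\Gamma$ from $(q,q)$ to $(1,1)$, and the part of the square below $\Gamma$ has area $p(1-c_1)$.
\end{lem}
\begin{proof}
Fix $\eta$ and take $k$ large. Extend the path of Lemma~\ref{lem:path} by a segment to the origin. Let $I_1(v)=p\int u\,dv$ and $I_2(u)=p\int v\,du$, integrated along the path from the origin up to the given coordinate. By Young's inequality, $I_1(v)+I_2(u)\ge puv$ on $[0,1]^2$, with equality on the path.

Consider the differences $I_1(v)-F_1(s(v),c_1)$ and $I_2(u)-F_2(s(u),c_2)$. They are $O(\eta)$ on $[0,2\eta]$ by Lemma~\ref{lem:ml}, and nondecreasing on $[2\eta,1]$ by (\ref{eq:path}). By (\ref{eq:count}), their values at $1$ sum to at most $p-(2-c_1-c_2)+2\eta=2\eta$. So both are $O(\eta)$ on all of $[0,1]$. In particular $I_i(1)\ge1-c_i-O(\eta)$. As $I_1(1)+I_2(1)=p=2-c_1-c_2$, we get $I_1(1)=1-c_1+O(\eta)$.

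Now substitute $x=q+pv$ and $y=q+pu$, and let $\eta\to0$ with $k\to\infty$. Parametrized by $x+y$, the paths are $1$-Lipschitz. A subsequence converges uniformly, the areas below them converge, and the limit is the required curve.
\end{proof}

Write the three points as $\bc'$, $\bc''$ and $\bc=\lambda\bc'+\bar\lambda\bc''$, with $0<\lambda<1$ and $\bar\lambda=1-\lambda$. Let $d=|c_1'-c_1''|>0$. For $q^2\le\sigma\le1$, the hyperbola $xy=\sigma$ meets the curves of $\bc'$ and $\bc''$ in unique points $(x',y')$ and $(x'',y'')$. Put
\[
x=(x')^{\lambda}(x'')^{\bar\lambda},\quad y=(y')^{\lambda}(y'')^{\bar\lambda},\quad \Delta=\ln\frac{x'}{x''}.
\]
The point $(x,y)$ lies in the square, and $xy=\sigma$.

Define $\hat c_i$ by $\tau(\hat c_i)=\lambda\tau(c_i')+\bar\lambda\tau(c_i'')$. If $R=0$, then $\hat c_i=c_i$. If $R>0$, then $1-Rc_i$ and $1-R\hat c_i$ are the weighted arithmetic and geometric means of $1-Rc_i'$ and $1-Rc_i''$. Two such means differ by at most the weighted variance divided by twice the smaller term \cite{CF}. In both cases
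\[
0\le\hat c_i-c_i\le\frac{\lambda\bar\lambda Rd^2}{2(1-R)}.
\]
Apply convexity to $f_1(x,\hat c_1)$ and $f_2(y,\hat c_2)$, and use $\phi_{\bc'}(x',y')=\phi_{\bc''}(x'',y'')=0$. The products $xy$, $x'y'$ and $x''y''$ are equal and cancel, which leaves
\[
0\le\phi_{\bc}(x,y)\le\frac{\lambda\bar\lambda Rd^2}{1-R}-\frac qp\,G,
\]
where $G=\lambda(x'+y')+\bar\lambda(x''+y'')-(x+y)$. On the hyperbola, the second derivative of $x+y$ with respect to $\ln x$ is $x+y\ge2\sqrt\sigma$. Hence $G\ge\lambda\bar\lambda\sqrt\sigma\,\Delta^2$, and
\[
|\Delta|\le d\,\sigma^{-1/4}\sqrt{\frac{pR}{q(1-R)}}.
\]
By Lemma~\ref{lem:match}, the areas below the two curves differ by $pd$. The area element is $d\sigma\,d(\ln x)$, so
\[
pd\le\int_{q^2}^1|\Delta|\,d\sigma\le\frac{4d}{3}\,(1-q^{3/2})\sqrt{\frac{pR}{q(1-R)}}.
\]
This contradicts (\ref{eq:rate}).

\section{Proof of Theorem \ref{thm:upper}}\label{app:upper}
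\emph{The window.} We use Bohman's kernel \cite{Boh},
\[
\kappa(x)=\frac{4\cos^2(\pi x/2)}{\pi^2(1-x^2)^2}.
\]
It is an even probability density of variance $1$. Its characteristic function is $(1-|\omega|/\pi)\cos\omega+\pi^{-1}\sin|\omega|$ for $|\omega|\le\pi$, and zero elsewhere. Let $M=\kappa*\kappa$. Both $\kappa$ and $M$ are $O(x^{-4})$. Poisson summation gives
\begin{gather*}
\sum_{\ell\in\mathbb Z}\kappa(x-\ell)=1,\quad \sum_{j\in\mathbb Z}M(j)=1,\quad\sum_{j\in\mathbb Z}j^2M(j)=2,\\
\sum_{\ell\in\mathbb Z}\kappa(x-\ell)\kappa(y-\ell)=M(x-y),
\end{gather*}
because each summand has a continuous Fourier transform that vanishes for $|\omega|\ge2\pi$. In particular $M\le1$. The tail $Q(x)=\int_x^\infty M$ satisfies $Q(x)+Q(-x)=1$.

Define
\[
\nu(x)=\sum_{\ell=1}^L\kappa(x-\ell),\quad \rho=\min\{1,\nu/q\},\quad\Lambda=\int\rho.
\]
Checking the cases $\nu\ge q$ and $\nu<q$ shows that $\rho-\nu\le\nu(1-\nu)/q$. The integral of $\nu(1-\nu)$ is the sum of $M(\ell-\ell')$ over $\ell\in\{1,\dots,L\}$ and $\ell'\notin\{1,\dots,L\}$. This is at most $\sum_j|j|M(j)\le\sqrt2$. Hence $\Lambda\le L+\sqrt2/q<(1+\delta)L$, and there is $w>0$ such that
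\begin{equation}\label{eq:margin}
(c+\delta)L/\Lambda\ge c+2w\quad\text{for }q\le c\le1.
\end{equation}

\emph{The encoders.} Choose a multiple $B$ of $w$ such that $\nu\le q$ outside $[-B,B]$. Cut the line into finitely many \emph{cells}: the end cells $(-\infty,-B)$ and $[B,\infty)$, and intervals of length $w$ between them. Each encoder gives each of its inputs in section $\ell$ an independent location with density $\kappa(x-\ell)$. It applies a separate component code to the inputs located in each cell. Each output symbol comes from the code of cell $I$ with probability $\Lambda^{-1}\int_I\rho$. The two encoders make their choices independently. This is an ensemble with $L$ sections, and it does not depend on the channels.

\emph{Decoding.} Fix $\bc\in\mathcal D$ and use the channels $\bc+(\delta,\delta)$. All counts below hold up to $o(m)$ with high probability. Cell $I$ has $m\int_I\nu=\Theta(m)$ inputs. By (\ref{eq:margin}), at least $(c_i+2w)m\int_I\rho$ of its symbols arrive from encoder $i$. On the end cells $\nu=q\rho$, so Lemma~\ref{lem:comp} decodes them without side information.

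Suppose that all inputs of code $i$ located below the cell boundary $b_i$ are recovered. We start with $b_1=b_2=-B$, and put $b_i=\infty$ once $B$ is reached. Let $I=[b_1,b_1+w)$ be the next cell of code 1. Use as side information its inputs that have $Z=1$ and whose partner is located below $b_2$. The other inputs number $m\int_Ig$, where
\begin{align*}
g(x)&=q\nu(x)+p\sum_{\ell=1}^L\kappa(x-\ell)\int_{b_2}^\infty\kappa(y-\ell)\,dy\\
&\le\min\{\nu(x),\,q+pQ(b_2-x)\}\\
&\le\rho(x)\bigl(q+pQ(b_2-b_1)+w\bigr).
\end{align*}
The last step uses $M\le1$ and the fact that either $\rho(x)=1$ or $\nu(x)=q\rho(x)$. By Lemma~\ref{lem:comp}, code 1 advances by one cell if $q+pQ(b_2-b_1)\le c_1$. Likewise, code 2 advances if $q+pQ(b_1-b_2)\le c_2$.

The two left sides add up to $1+q=c_1+c_2$, so at least one condition holds. Once one code has finished, the other always advances, since $Q(\infty)=0$ and $c_i\ge q$. The resulting schedule is finite and depends only on $\bc$. The sets used as side information depend only on $Z$ and the locations, as Lemma~\ref{lem:comp} requires. A union bound over the cells completes the proof.

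\section{Proof of Theorem \ref{thm:two}}\label{app:two}
Let the points be $\bc$ and $\bc'$, with $c_1<c_1'$. Choose $w_1,w_2\in[0,1)$ such that
\[
c_1=q+pw_2,\qquad c_1'=1-pw_1(1-w_2).
\]
Then $c_2=1-pw_2$ and $c_2'=q+pw_1(1-w_2)$.

Encoder $i$ selects $K_i=\lfloor w_ik\rfloor$ inputs at random and keeps the others unchanged. Encoder 1 replaces its selected inputs by $\lceil c_1K_1+K_1^{0.95}\rceil$ symbols of a component code. Encoder 2 replaces its selected inputs by $\lceil qK_2+K_2^{0.95}\rceil$ such symbols. The resulting words $X_1$ and $X_2$ have lengths $c_1'k+o(k)$ and $c_2k+o(k)$. Each word is sent with a further component code. The counts below hold up to $O(k^{2/3})$ plus the stated extra symbols, and the channel margin $\eta k$ exceeds both. Every decoding step is an application of Lemma~\ref{lem:comp}.

At $\bc$, the word $X_2$ is decoded without help. Its unchanged bits reduce the unknown fraction of source 1 to $q+pw_2=c_1$, among both the selected and the unselected inputs. So $X_1$ has $c_1k+o(k)$ unknown bits and is decoded. Its component symbols recover the selected inputs of source 1. The unknown fraction of the selected inputs of source 2 is now $q$, and they are recovered from $X_2$.

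At $\bc'$, the word $X_1$ is decoded without help. Its unchanged bits leave
\[
\bigl((1-w_2)(q+pw_1)+qw_2\bigr)k+o(k)=c_2'k+o(k)
\]
unknown bits in $X_2$, which is therefore decoded. The selected inputs of both sources are then recovered as before.

\end{document}
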